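\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of a Corrected, Tight Guarantee for\\ Variational Submodular Maximum Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee that Du, Hua and Yang state for their EM and SEM algorithms for the \emph{submodular maximum coverage problem} (SMCP), $\max\{g(X):f(X)\le b\}$. Their ratio is $(1-\kappa_g)(1-2\Delta_f/b)$, where $\kappa$ denotes curvature and $\Delta_f$ is the largest singleton cost. This ratio is false in general, so their theorem cannot be proved as stated. We show that the exact worst-case ratio is $(1-\kappa_f)(1-\kappa_g)(1-\Delta_f/b)$. The guarantee follows from one term-by-term inequality, and it implies the original statement for exactly those parameter values at which that statement is true.
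\end{abstract}

\section{Introduction}

Many selection tasks in data mining and machine learning, such as summarization and sensor placement, have objectives with diminishing returns. When only the number of selected elements is limited, greedy selection attains a $1-1/e$ fraction of the optimum \cite{NWF}. When the cost $f$ has diminishing returns as well as the objective $g$, one obtains the much harder \emph{submodular maximum coverage problem} (SMCP), studied by Iyer and Bilmes \cite{IB} as submodular cost submodular knapsack.

Du, Hua and Yang \cite{DHY} proposed two iterative algorithms for SMCP, called EM and SEM. Their main theorem (``Approximate Optimality'') asserts that the iterates of both satisfy
\begin{equation}\label{claim}
g(X_{t+1})\ \ge\ (1-\kappa_g)\Bigl(1-\frac{2\Delta_f}{b}\Bigr)g(\OPT),
\end{equation}
where $\OPT$ is an optimal solution of SMCP. Their argument combines an inductive curvature estimate, a knapsack estimate proved in an appendix, and a comparison of $\OPT$ with the optimizer of a surrogate problem. The last step needs $\OPT$ to be feasible for the surrogate, which it may not be.

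We show that \emph{inequality \eqref{claim} is false}: the achieved ratio can be arbitrarily close to $0$ while the asserted one is arbitrarily close to $1$. In its place we prove
\begin{equation}\label{main}
g(X_{t+1})\ \ge\ (1-\kappa_f)(1-\kappa_g)\Bigl(1-\frac{\Delta_f}{b}\Bigr)g(\OPT)
\end{equation}
and show that this factor is tight. The proof compares $X_{t+1}$ directly with a scaled copy of $\OPT$. It needs no induction, no surrogate optimizer and no external result. The same lines prove \eqref{claim} whenever $\kappa_f\le\Delta_f/(b-\Delta_f)$. If $\OPT$ is replaced by any set feasible for the surrogate, they prove \eqref{claim} for every $f$, with $\Delta_f$ in place of $2\Delta_f$.

\section{Problem Definition}

\subsection{Formulation}

For a function $h$ on the subsets of $[n]=\{1,\dots,n\}$, write $h(j)=h(\{j\})$ and $h(j|S)=h(S\cup\{j\})-h(S)$. Throughout, $f$ and $g$ are normalized, monotone and submodular. That is, for $h\in\{f,g\}$ we have $h(\emptyset)=0$ and $h(j|S)\ge h(j|T)\ge0$ whenever $S\subseteq T$ and $j\notin T$. Given $b>0$, SMCP is the problem
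\[
\max_X\ g(X)\qquad\text{s.t.}\quad f(X)\le b .
\]
Put $\Delta_f=\max_j f(j)$ and $\delta=\Delta_f/b$. We assume $\delta\le1$, since otherwise \eqref{claim} and \eqref{main} are trivial. For a vector $v$ we write $v(Y)=\sum_{j\in Y}v_j$.

The \emph{curvature} \cite{CC} of $h$ is
\[
\kappa_h=1-\min_{j:\,h(j)>0}\frac{h(j|[n]\setminus j)}{h(j)},
\]
with $\kappa_h=0$ if $h\equiv0$. This definition and submodularity give
\begin{equation}\label{marg}
(1-\kappa_h)h(j)\ \le\ h(j|S)\ \le\ h(j)\qquad(j\notin S).
\end{equation}
Since $h(Y)$ is a sum of marginal gains, one for each $j\in Y$, it follows that
\begin{equation}\label{sum}
(1-\kappa_h)\sum_{j\in Y}h(j)\ \le\ h(Y)\ \le\ \sum_{j\in Y}h(j).
\end{equation}

\subsection{Related Problems}

The closest work before \cite{DHY} is that of Iyer and Bilmes \cite{IB}. They iterate modular bounds for SMCP and obtain bi-criterion guarantees that depend on $\kappa_f$. Building on Svitkina and Fleischer \cite{SF}, they also show that in the value oracle model, for any $\epsilon>0$ and $\kappa_f>0$, no polynomial-time algorithm has a bi-criterion factor better than $n^{1/2-\epsilon}/(1+(n^{1/2-\epsilon}-1)(1-\kappa_f))$ \cite[Theorem 4.12 of the arXiv version]{IB}. This already indicates that $\kappa_f$ cannot be left out. Our counterexample is explicit and does not rely on that result. Padmanabhan et al.\ \cite{PZBP} study the problem with an added cardinality constraint and bound the greedy solution up to a data-dependent additive error.

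When $f$ and $g$ are modular, SMCP is the knapsack problem. The threshold inequality in our proof is the classical argument for Dantzig's greedy rule for fractional knapsack \cite{Dantzig}, and the loss $1-\delta$ for small items is folklore. The use of curvature to compare a function with the sum of its singleton values, as in \eqref{sum}, is also standard \cite{CC,IJB}. We claim no novelty for these tools. Our contributions are their direct application to EM and SEM, the counterexamples, and the matching worst-case instances.

\section{Variational Bounds}

This section recalls the surrogates that \cite{DHY} builds at a current set $X_t$ and derives the facts about them that we need.

\subsection{Prices for $f(X)$}

Given a parameter $\Theta\subseteq X_t$, define the prices
\[
c_j=\begin{cases} f(j|X_t\setminus j),& j\in X_t,\\ f(j|\Theta),& j\notin X_t.\end{cases}
\]
By \eqref{marg} and \eqref{sum}, for all $j$ and $Y$,
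\begin{equation}\label{price}
0\le c_j\le f(j)\le\Delta_f,\qquad (1-\kappa_f)\,c(Y)\le f(Y).
\end{equation}

\subsection{Weights for $g(X)$}

Let $\pi$ be any ordering of $[n]$ that lists $X_t$ first, and let $P_j$ be the set of elements preceding $j$. The weights $w_j=g(j|P_j)$ form Edmonds' greedy vector \cite{Edmonds}; in \cite{DHY}, $w(Y)$ is written $\widehat g_{X_t}(Y)$. For all $Y$,
\begin{equation}\label{weight}
(1-\kappa_g)\,g(Y)\ \le\ w(Y)\ \le\ g(Y).
\end{equation}
The left inequality follows from \eqref{marg} and \eqref{sum}. The right one holds because $g(Y)=\sum_{j\in Y}g(j|P_j\cap Y)\ge\sum_{j\in Y}g(j|P_j)$.

\subsection{The Surrogate Problem}

The surrogate cost in \cite{DHY}, which comes from an inequality of Nemhauser, Wolsey and Fisher \cite{NWF}, is
\[
\widehat f_{X_t}(Y;\Theta)=f(X_t)-c(X_t\setminus Y)+c(Y\setminus X_t)=c(Y)+r_t,
\]
where $r_t=f(X_t)-c(X_t)$. We have $r_t\ge0$, since $f(X_t)=\sum_{j\in X_t}f(j|P_j)$ and $P_j\subseteq X_t\setminus j$ for $j\in X_t$. By \emph{V-SMCP} we mean the surrogate problem with $\Theta$ held fixed, as it is during an M step:
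\[
\max_Y\ w(Y)\qquad\text{s.t.}\quad c(Y)+r_t\le b .
\]

\section{Variational Optimization}

Both algorithms of \cite{DHY} rest on one operation. Given $\Theta\subseteq X_t$, sort $[n]$ by nonincreasing density $w_j/c_j$, placing elements of price zero first and breaking ties arbitrarily. Let $G_t(\Theta)$ be the longest prefix of total price at most $b$.

\paragraph{E step.} EM sets $\widehat\Theta_t=X_t\cap G_t(X_t)$, while SEM sets $\widehat\Theta_t=\emptyset$.

\paragraph{M step.} Both set $X_{t+1}=G_t(\widehat\Theta_t)$.

\medskip
The iteration stops once $w(X_{t+1})\le w(X_t)$. The start $X_0$ and the orderings $\pi$ are left free, and the experiments in \cite{DHY} use $X_0=\emptyset$. We use nothing about the E step except $\widehat\Theta_t\subseteq X_t$, so every statement below covers both algorithms.

\section{Theoretical Analysis}

We first show why \eqref{claim} has to be changed.

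\begin{proposition}[{\bf Counterexample}]\label{counter}
For every integer $b\ge3$ and every $\varepsilon>0$, there is an instance with $\kappa_g=0$ and $\Delta_f=1$ on which every run from $X_0=\emptyset$ has $g(X_t)\le\varepsilon\,g(\OPT)$ for all $t$, with $g(\OPT)>0$. Hence \eqref{claim} is false.
\end{proposition}

\begin{proof}
Split the ground set into $A$ and $B$, with $|A|=b$ and $|B|=N\ge2$, and let
\[
f(X)=|X\cap A|+\min\{1,|X\cap B|\},\qquad g(X)=2|X\cap A|+|X\cap B|.
\]
If $\Theta\subseteq X_t\subseteq A$, then every price is $1$, and the weights are $2$ on $A$ and $1$ on $B$. Thus $X_1=X_2=\dots=A$, of value $2b$. However, $B$ together with $b-1$ elements of $A$ is feasible, and $g(\OPT)=N+2b-2$. Now take $N$ large.
\end{proof}

For example, with $b=4$ and $N=12$, inequality \eqref{claim} promises value $9$ and both algorithms return $8$. The surrogate constraint here is $|Y|\le b$, so solving V-SMCP exactly would also return $A$. The faulty step in \cite{DHY} is the first inequality in the proof of the main theorem, $\widehat g(\OPT_{\widehat g_{X_t}})\ge\widehat g(\OPT)$, which here reads $8\ge18$.

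A refinement of this example limits every guarantee expressed in terms of $\kappa_f$, $\kappa_g$ and $\delta$.

\begin{proposition}[{\bf Worst-Case Instances}]\label{tight}
For all $\kappa_f\in[0,1]$, $\kappa_g\in[0,1)$, $\delta\in(0,1)$ and $\varepsilon>0$, there are an instance with exactly these parameters and a choice of $\pi$ such that, from $X_0=\emptyset$, every iterate satisfies
\[
\frac{g(X_{t+1})}{g(\OPT)}\ \le\ (1-\kappa_f)(1-\kappa_g)(1-\delta)+\varepsilon .
\]
\end{proposition}

The construction is given in the Appendix. The matching guarantee, which is our main result, does not depend on it.

\begin{theorem}[{\bf Corrected Approximate Optimality}]\label{thm}
At every iteration of EM or SEM, from any $X_t$ and with any $\pi$:
\begin{enumerate}
\item[(a)] $g(X_{t+1})\ge(1-\kappa_f)(1-\kappa_g)(1-\delta)\,g(\OPT)$;
\item[(b)] $g(X_{t+1})\ge(1-\kappa_g)(1-\delta)\,g(Y)$ for every $Y$ feasible for V-SMCP.
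\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $Y=\OPT$ and $\lambda=(1-\kappa_f)(1-\delta)$. For (b), take $\lambda=1-\delta$. Then $0\le\lambda\le1$ and $\lambda c(Y)\le b-\Delta_f$, by \eqref{price} in case (a) and by $r_t\ge0$ in case (b). Write $X=X_{t+1}$. By \eqref{weight}, it suffices to show that $w(X)\ge\lambda w(Y)$.

This is clear if $X=[n]$. Otherwise, let $k$ be the first element that the M step rejects. Then $c(X)\le b<c(X)+c_k$, so $c_k>0$ and $c(X)>b-\Delta_f\ge\lambda c(Y)$. Put $\rho=w_k/c_k\ge0$. In the sum
\[
\sum_{j\in[n]}\bigl(\mathbf 1_X(j)-\lambda\mathbf 1_Y(j)\bigr)\,(w_j-\rho c_j),
\]
both factors are nonnegative for $j\in X$, and both are nonpositive for $j\notin X$. The sum is therefore nonnegative, which gives
\[
w(X)-\lambda w(Y)\ \ge\ \rho\,\bigl(c(X)-\lambda c(Y)\bigr)\ \ge\ 0. \qedhere
\]
\end{proof}

The proof bounds $w(X_{t+1})$, and at termination $g(X_t)\ge w(X_t)\ge w(X_{t+1})$. So the guarantee holds whichever of the last two iterates is returned. We can now say exactly when the original statement is true.

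\begin{corollary}[{\bf Range of Validity}]\label{range}
Fix $\kappa_f\in[0,1]$, $\kappa_g\in[0,1)$ and $\delta\in(0,\frac12)$. Inequality \eqref{claim} holds for all runs on all instances with these parameters if and only if
\[
\kappa_f\ \le\ \frac{\delta}{1-\delta}\ =\ \frac{\Delta_f}{b-\Delta_f}.
\]
\end{corollary}

\begin{proof}
The condition is equivalent to $(1-\kappa_f)(1-\delta)\ge1-2\delta$. It is sufficient by Theorem~\ref{thm}(a) and necessary by Proposition~\ref{tight}.
\end{proof}

The condition holds for every cardinality or knapsack constraint, where $\kappa_f=0$. The excluded parameter values are trivial. If $\kappa_g=1$ or $\delta\ge\frac12$, the right side of \eqref{claim} is at most zero, and if $\delta=0$, then $X_{t+1}=[n]$.

Like \eqref{claim}, Theorem~\ref{thm} concerns only the objective value. Feasibility needs separate care, because the M step of \cite{DHY} tests $c(X)\le b$ and omits $r_t$.

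\begin{proposition}[{\bf Feasibility}]\label{feas}
Let $X_0=\emptyset$. The final iterate can violate $f(X)\le b$. However, $X_1$ is always feasible, so the best feasible iterate satisfies the bound of Theorem~\ref{thm}(a).
\end{proposition}

\begin{proof}
At $X_0=\emptyset$ we have $c_j=f(j)$, so $f(X_1)\le c(X_1)\le b$ by \eqref{sum}. Theorem~\ref{thm}(a) applies to $X_1$.

For a violation, take $n=3$ and $b=4$. Let $g$ be modular with values $(2,2,1)$, and let
\[
f(X)=|X\cap\{1,2\}|+\min\{1,|X\cap\{1,2\}|\}+2|X\cap\{3\}|.
\]
The initial prices are $(2,2,2)$, so $X_1=\{1,2\}$. From then on the prices are $(1,1,2)$ for every $\Theta$. Hence $X_2=X_3=\{1,2,3\}$, and the algorithm stops at a set of cost $5>b$.
\end{proof}

\section{Conclusions}

The guarantee \eqref{claim} stated in \cite{DHY} fails for general submodular costs. The exact worst-case ratio of EM and SEM is $(1-\kappa_f)(1-\kappa_g)(1-\Delta_f/b)$, and the lower bound follows from a single threshold inequality. The first iterate from the empty set is feasible and already meets this bound. Further iterations may help on particular instances, but they do not improve the worst case.

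\appendix
\section{Proof of Proposition \ref{tight}}

Put $\alpha=1-\kappa_f$, $\beta=1-\kappa_g>0$ and $b=1$, and let $0<u<\beta\delta$. The ground set is a disjoint union $A\cup\{z\}\cup D\cup B$ with
\[
|A|=\Bigl\lfloor\frac{1-\delta}{u}\Bigr\rfloor+1,\qquad |B|=|D|=m=\Bigl\lfloor\frac{1-u}{u(\alpha+u)}\Bigr\rfloor ,
\]
where $u$ is small enough that $m\ge2$. The element $z$ will stop the M step early, and $D$ will lower the weights of the valuable set $B$. With $C=B\cup D$, define
\begin{align*}
f(X)&=u|X\cap A|+\delta\,|X\cap(D\cup\{z\})|
 +u\bigl(\alpha|X\cap B|+(1-\alpha)\min\{1,|X\cap B|\}\bigr),\\
g(X)&=\beta(1+2u)u\,|X\cap A|+\beta(1+u)\delta\,|X\cap\{z\}|\\
&\qquad+u\bigl(\beta|X\cap C|+(1-\beta)\min\{m,|X\cap C|\}\bigr).
\end{align*}
Each term is a nondecreasing concave function of a cardinality and vanishes at $\emptyset$. So $f$ and $g$ are normalized, monotone and submodular. Since $u<\delta$, we have $\Delta_f=\delta$. The ratio $f(j|[n]\setminus j)/f(j)$ is $\alpha$ on $B$ and $1$ elsewhere. The corresponding ratio for $g$ is $\beta$ on $C$ and $1$ elsewhere. The instance thus has the required parameters.

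Let $\pi$ list $A,z,D,B$ in this order, which is allowed both for $X_t=\emptyset$ and for $X_t=A$. In either case, and for every $\Theta\subseteq X_t$, the prices and weights are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $j\in A$ & $j=z$ & $j\in B$ & $j\in D$\\
\midrule
$c_j$ & $u$ & $\delta$ & $u$ & $\delta$\\
$w_j$ & $\beta(1+2u)u$ & $\beta(1+u)\delta$ & $\beta u$ & $u$\\
$w_j/c_j$ & $\beta(1+2u)$ & $\beta(1+u)$ & $\beta$ & $u/\delta$\\
\bottomrule
\end{tabular}
\end{center}
The densities strictly decrease from left to right. Since $1-\delta<u|A|\le1-\delta+u<1$, the M step accepts all of $A$ and rejects $z$. Hence $X_1=X_2=\dots=A$.

The set $B$ is feasible, because $f(B)=\alpha um+(1-\alpha)u\le(1-u)+u=1$, and it has value $g(B)=um$. As $u\to0$ we have $u|A|\to1-\delta$ and $1/(um)\to\alpha$, also when $\alpha=0$. Therefore
\[
\frac{g(A)}{g(\OPT)}\ \le\ \frac{\beta(1+2u)\,u|A|}{um}\ \longrightarrow\ \alpha\beta(1-\delta),
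\]
and any sufficiently small $u$ proves the proposition. \qed

\end{document}
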